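# A converse embedding principle for deep ReLU classifiers: KKT points saturate at quadratic width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Luo showed that neuron splitting embeds the Karush-Kuhn-Tucker (KKT) points of the max-margin problem of a homogeneous network into those of a wider network. We ask at what width this hierarchy stops producing anything new. For ReLU networks of depth at least three, two samples already give max-margin solutions of every width that are not splittings of narrower ones. We prove that a **converse embedding principle** nevertheless holds. On $n$ samples, every KKT point, at any width and depth, is joined by a path of KKT points to one embedded from width $n^2$. In particular, a dataset has only finitely many KKT margins over all widths. We then prove that the order $n^2$ is optimal, even for the global maximum margin. At every depth at least three, there is an open set of binary datasets in $\mathbb R^6$ on which the maximum margin requires $(1/36-o(1))n^2$ first-layer neurons. At depth two, $n$ neurons always suffice. Finally, we deduce a width-independent gap below the optimum in the margins that gradient flow can converge to.

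## 1 Introduction

Gradient flow on a homogeneous classifier that has fitted its data approaches the directions of KKT points of a max-margin problem [9]. Zhang, Zhang and Luo [17] compared these points across widths. They showed that splitting a neuron into proportional copies sends a KKT point to a KKT point with the same margin. The sets $\Gamma_m$ of KKT margins at width $m$ therefore form a chain
$$\Gamma_1\subseteq\Gamma_2\subseteq\Gamma_3\subseteq\cdots .$$

Their principle says what a wide network inherits. It leaves open what a wide network adds. *Is there a width beyond which every KKT point comes from a narrower network, and how large must it be?*

Read literally, the answer is no. It becomes yes once KKT points in the same connected component are identified. We call this the **converse embedding principle**. Its worst-case threshold is at most $n$ for two layers and is $\Theta(n^2)$ at every greater depth.

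Our contributions are as follows.

1. We show that splitting alone never exhausts the KKT points of a deep network (Theorem 4.1).
2. We connect every KKT point, including every saddle, to one embedded from width $n^2$ (Theorem 4.2). From width $2n^2$ on, embedding is a bijection on connected components (Theorem 4.3).
3. Our main result is a lower bound of the same order. It holds for the global maximum margin, with one output, in fixed input dimension, and on an open set of datasets (Theorem 4.4).
4. We show that the limiting margins of gradient flow, over all widths, lie in one finite set (Theorem 5.1).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the static results and Section 5 applies them to training. Section 6 lists remaining questions. The proofs are in the appendices.

## 2 Related work

**Network embedding principles.** Embeddings of critical points of a loss were studied by Fukumizu and Amari [6], Zhang et al. [18], Şimşek et al. [14], and recently Ding, Li and Sun [5]. The KKT version is due to [17]. These results start from a narrow network and describe its images. We start from an arbitrary KKT point of a wide one.

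**Width saturation in two-layer networks.** Carathéodory's theorem shows that about $n$ neurons attain the maximum margin [12, 16], and Mishkin and Pilanci [10] prune optimal networks to at most $n$ neurons. De Dios and Bruna [3] and Del Grande, Brune and Carioni [4] show that every minimum-norm solution has boundedly many distinct neurons. Theorems 4.1 and 4.4 show that both kinds of conclusion fail with one more layer.

**Width saturation in deep networks.** The closest work is that of Jacot, Golikov, Hongler and Gabriel [8]. They show that local minima of a weight-decay objective can be realized with $n(n+1)$ neurons per layer. They also give an example requiring $n^2/4$ neurons. That example is a shallow regression problem whose input and output dimensions grow with $n$, so it prescribes order $n^2$ numbers. Shenouda et al. [13] refine the upper bound in terms of feature ranks. A binary dataset imposes only $n$ constraints, and we know of no earlier superlinear lower bound in this setting.

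**Techniques.** Our upper bound adapts Carathéodory pruning so that it preserves stationarity. It uses the pair of forward and backward kernels familiar from mean-field theory [2], and paths through spare neurons as in [15]. Our lower bound uses path-norm peeling in the style of [11]. Like the example in [8], it indexes neurons by the edges of a complete bipartite graph.

## 3 Preliminaries

**Basic notations.** Let $\sigma(z)=\max(z,0)$, with $\partial\sigma(0)=[0,1]$. The entrywise product is $\odot$, and matrix norms are Frobenius norms. A network of depth $L\ge2$ is
$$\Phi(\theta;x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R,\qquad \theta=(W_1,\dots,W_L).$$
It has *width* $m$ if every hidden layer has $m$ neurons.

**Binary classification setup.** Given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n$, the max-margin problem is
$$\min\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad y_i\Phi(\theta;x_i)\ge1\ \text{ for all } i.\tag{P}$$
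The *margin* is $\bar\gamma(\theta)=\min_i y_i\Phi(\theta;x_i)/\|\theta\|^L$. Its supremum over all widths is $\gamma^*$. We write the forward pass as
$$H_0=[x_1,\dots,x_n],\qquad Z_l=W_lH_{l-1},\qquad H_l=\sigma(Z_l).$$

As in [17], subgradients are propagated layer by layer.

**Definition 3.1 (KKT point).** A feasible $\theta$ is a *KKT point* if there are multipliers $\lambda_i\ge0$, vanishing on slack constraints, and gates $S_l\in\partial\sigma(Z_l)$ such that the backward signals
$$G_L=(\lambda_1y_1,\dots,\lambda_ny_n),\qquad G_l=S_l\odot(W_{l+1}^\top G_{l+1})$$
satisfy
$$W_l=G_lH_{l-1}^\top\qquad(1\le l\le L).\tag{1}$$
We call $(G_l)_l$ a *certificate* of $\theta$. The set of KKT points of width $m$ is $\mathcal K_m$, and $\Gamma_m=\bar\gamma(\mathcal K_m)$.

**Definition 3.2 (Relaxed KKT point).** A *relaxed KKT point* is defined in the same way, except that $(G_l)_l$ may be a convex combination of the backward signals from several choices of gates.

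The Clarke subdifferential of $\Phi$ lies in the convex hull of the backpropagated gradients [1]. Hence every KKT point in Clarke's sense is a relaxed KKT point.

Every backpropagated gradient of $\Phi$ has inner product $L\Phi$ with $\theta$. Thus $\|\theta\|^2=L\sum_i\lambda_i$ at a relaxed KKT point. Some constraint is therefore active, and $\bar\gamma(\theta)=\|\theta\|^{-L}$. Minimizers of (P) satisfy Definition 3.1 (Lemma A.1).

**Definition 3.3 (Neuron splitting [17]).** A splitting replaces a neuron by $q$ copies. The incoming and outgoing weights of copy $j$ are multiplied by $c_j\ge0$, where $\sum_jc_j^2=1$. Zero padding is the case $c=(1,0,\dots,0)$.

## 4 The converse embedding principle: Static setting

### 4.1 What a wider network adds

**Theorem 4.1 (Splitting is never exhaustive).** Let $L\ge3$. Let $x_1,x_2$ be linearly independent, with opposite labels and $x_1\cdot x_2>0$. For every $m\ge2$ there is a KKT point of margin $\gamma^*$ whose first layer consists of $m$ nonzero, pairwise nonparallel neurons.

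*Proof.* See Appendix B.1. ∎

Such a point is not a splitting of any network with a narrower first layer. A converse must therefore allow motion within the KKT set.

**Theorem 4.2 (Converse embedding principle).** For any dataset, depth and widths, every KKT point is joined by a path of KKT points to one with at most $n^2$ nonzero neurons in each hidden layer. The margin, the multipliers and the outputs on the samples are constant along the path.

The first and last hidden layers can be reduced to $n(n+1)/2$ neurons. If $L=2$, the hidden layer can be reduced to $n$.

The same statement holds for relaxed KKT points with the bound $M_l$ in layer $l$, where
$$M_l=n(n+1)/2+n(M_1+\dots+M_{l-1}).$$

*Proof.* We redistribute mass among the neurons of a layer while fixing the Gram matrices of their forward and backward signals. See Appendix B.2. ∎

**Theorem 4.3 (Stabilization).** Fix a dataset and a depth.

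1. The margins of relaxed KKT points, over all widths, form a finite set $\Gamma^{\rm rel}$.
2. $\Gamma_m=\Gamma_{n^2}$ for all $m\ge n^2$. In particular, if $\gamma^*>0$, it is attained at width $n^2$.
3. For $m'\ge m$, zero padding maps the connected components of $\mathcal K_m$ onto those of $\mathcal K_{m'}$ if $m\ge n^2$. It does so bijectively if $m\ge2n^2$.

*Proof.* See Appendix B.3. ∎

### 4.2 Quadratic width is necessary

**Theorem 4.4 (Quadratic lower bound).** Let $L\ge3$ and $d\ge6$. Let $k\ge4$ be even and $n\ge6k+3$. There is a nonempty open set of inputs in $(\mathbb R^d)^n$, with fixed labels from both classes, on which $\gamma^*>0$ and
$$\sup\{\bar\gamma(\theta):\ \theta\text{ has at most }k^2\text{ first-layer neurons}\}<\gamma^*.$$
The other hidden layers may have arbitrary widths in this supremum.

*Proof.* The full proof is in Appendix B.4, and we describe its plan here. A first group of samples forces the first layer to use $k^2$ prescribed directions and one inhibitory direction. The masses on the $k^2$ directions must form a doubly stochastic matrix, and all such matrices are equally good.

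A second group of samples poses a much smaller task. It can be met by $k$ perturbed copies of one second-layer neuron, each vanishing on the same $k$ negative samples. The cost of this task is strictly larger whenever the matrix has a zero entry. We compare with all competing networks using seminorms that ReLU cannot increase. ∎

**Corollary 4.5 (Saturation width).** Let $m^*(n,L)$ be the least $m$ such that $\Gamma_m=\bigcup_{m'}\Gamma_{m'}$ for every dataset of $n$ samples. Then $m^*(n,2)\le n$, while for $L\ge3$ and $n\ge27$,
$$4\left\lfloor\frac{n-3}{12}\right\rfloor^2<m^*(n,L)\le n^2 .$$

*Proof.* The upper bounds follow from Theorem 4.2. For the lower bound, $\gamma^*$ is a KKT margin by Theorem 4.3. Apply Theorem 4.4 with $k=2\lfloor(n-3)/12\rfloor$. ∎

## 5 Connection to training dynamics via gradient flow

Consider the Clarke gradient flow of $\mathcal L(\theta)=\sum_ie^{-y_i\Phi(\theta;x_i)}$, and put $\tilde\gamma=\log(1/\mathcal L)/\|\theta\|^L$. Lyu and Li [9, Theorems 4.1 and 4.4] prove the following when $\mathcal L(\theta(t_0))<1$:

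- $\tilde\gamma$ is nondecreasing after $t_0$;
- $\|\theta\|\to\infty$ and $\bar\gamma-\tilde\gamma\to0$;
- every limit point of $\theta/\|\theta\|$ is the direction of a KKT point in Clarke's sense.

**Theorem 5.1 (A width-independent margin gap).** Fix a depth and a dataset with $\gamma^*>0$. There is $\gamma'\in[0,\gamma^*)$ such that, at every width:

1. if $\mathcal L(\theta(t_0))<1$, then $\bar\gamma(\theta(t))$ converges to an element of the finite set $\Gamma^{\rm rel}$;
2. if $\tilde\gamma(\theta(t_0))>\gamma'$, then $\bar\gamma(\theta(t))\to\gamma^*$.

At every width at least $n^2$, the second case occurs on a nonempty open set of initializations. On the datasets of Theorem 4.4, no limit direction in that case is a splitting of a network with at most $k^2$ first-layer neurons.

*Proof.* See Appendix C. ∎

## 6 Conclusion

Up to connected components, KKT point embedding becomes exhaustive at a width that depends only on the sample size. A third layer raises this width from at most $n$ to order $n^2$, and further layers do not change its order. Several questions remain.

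- What is the leading constant? Our bounds are $1/36$ and $1$, with the upper bound improving to $1/2$ at depth three.
- Theorem 4.4 concerns the first hidden layer. Can the maximum margin require quadratic width in several layers at once?
- The margin gap in Theorem 4.4 comes from a small perturbation and is not quantified. How large can it be at widths between $n$ and $n^2$?

## A Mathematical preliminaries

The following two facts are standard in kind (compare [1]). We prove them for our definitions.

**Lemma A.1.** At fixed widths, every minimizer $\theta^*$ of (P) is a KKT point.

*Proof.* Replace $\sigma$ by $C^1$ functions with derivative in $[0,1]$ that agree with $\sigma$ outside intervals shrinking to $0$. Choose them so that the resulting networks $\Phi_\nu$ are within $1/\nu$ of $\Phi$ on the samples, uniformly on the closed unit ball about $\theta^*$. On that ball, let $\theta_\nu$ minimize
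$$\tfrac12\|\theta\|^2+\|\theta-\theta^*\|^2+\nu\sum_i\sigma\big(1-y_i\Phi_\nu(\theta;x_i)\big)^2.$$
The minimum is at most $\frac12\|\theta^*\|^2+n/\nu$. Every limit point of $\theta_\nu$ is therefore feasible and equals $\theta^*$. For large $\nu$,
$$\theta_\nu+2(\theta_\nu-\theta^*)=\sum_i\lambda_i^\nu y_i\nabla\Phi_\nu(\theta_\nu;x_i),$$
where $\lambda_i^\nu\ge0$ vanishes on the constraints that are slack at $\theta^*$.

Along a subsequence, the gates converge to admissible gates at $\theta^*$. Pairing with $\theta^*$ gives $(L+o(1))\sum_i\lambda_i^\nu=\|\theta^*\|^2+o(1)$. The multipliers are thus bounded, and a further limit gives (1). ∎

**Lemma A.2.** At fixed widths, relaxed KKT points have finitely many norms.

*Proof.* They form a semialgebraic set, since Carathéodory's theorem bounds the number of gate choices needed. This set has finitely many components, each connected by semialgebraic paths [7, Chapter 2].

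Cut such a path into finitely many open intervals on which it is $C^1$ and every pre-activation and constraint slack has constant sign, possibly zero. On each interval, every backpropagated gradient computes the derivative of $\Phi(\theta;x_i)$, because a zero pre-activation has zero derivative. Hence
$$\langle\theta,\dot\theta\rangle=\sum_i\lambda_i\frac{d}{ds}\,y_i\Phi(\theta;x_i)=0,$$
since $\lambda_i>0$ forces constraint $i$ to be active throughout the interval. The norm is constant on each component. ∎

## B Proofs from Section 4

Write $K_l=H_l^\top H_l$ and $B_l=G_l^\top G_l$. Feasibility makes the diagonal of $K_l$ positive for $0\le l<L$.

### B.1 Proof of Theorem 4.1

The two samples are separable. By Theorem 4.3, whose proof does not use the present theorem, some $\theta$ minimizes (P) over all widths.

The matrices $K_0$ and $K_1$ have nonnegative entries and are positive definite. Indeed, proportional nonnegative features cannot give outputs of opposite signs. The inverse of such a $2\times2$ matrix $K$ has nonpositive off-diagonal entry, so
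$$\sigma(z)^\top K^{-1}\sigma(z)\le z^\top K^{-1}z.$$
A neuron in layer $l\le2$ with pre-activations $z$ has squared incoming norm at least $z^\top K_{l-1}^{-1}z$. Therefore
$$\|W_1\|^2+\|W_2\|^2\ge J(K_1),\qquad J(K):=\operatorname{tr}(K_0^{-1}K)+\operatorname{tr}(K^{-1}K_2).$$

Conversely, let $H\ge0$ entrywise with $K=H^\top H$ invertible. The weights
$$W_1=HK_0^{-1}H_0^\top,\qquad W_2=H_2K^{-1}H^\top$$
reproduce $H_2$ at cost $J(K)$. A positive definite $K$ with $K_{12}\ge0$ has a nonnegative Cholesky factor. So $K_1$ minimizes $J$ among these matrices, and every nonnegative factor of $K_1$ gives a minimizer of (P).

If $K_1$ were diagonal, the derivative of $J$ in the off-diagonal direction would be
$$2(K_0^{-1})_{12}-\frac{2(K_2)_{12}}{(K_1)_{11}(K_1)_{22}}<0.$$
Hence $(K_1)_{12}>0$.

Choose $m-2$ pairwise nonparallel positive vectors $h_j$, none parallel to the first column of $K_1$. If they are short enough, $K_1-\sum_jh_jh_j^\top$ is positive definite with positive entries. Its Cholesky factor has one row of the form $(0,*)$ and one nearly parallel to the first column of $K_1$. These two rows and the $h_j$ form a nonnegative factor of $K_1$ with $m$ pairwise nonparallel rows. The corresponding rows of $W_1$ are also pairwise nonparallel, and Lemma A.1 applies. ∎

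### B.2 Proof of Theorem 4.2

**Reweighting.** Fix a hidden layer $l$, and let $h_j,g_j\in\mathbb R^n$ be the rows of $H_l,G_l$. For $t\ge0$ put $Q=\operatorname{diag}(\sqrt{t_j})$ and replace $(W_l,W_{l+1})$ by $(QW_l,W_{l+1}Q)$. Keep the multipliers and gates. The gates of layer $l$ remain admissible even when $t_j=0$. Suppose that
$$\sum_jt_jh_jh_j^\top=K_l,\qquad \sum_jt_jg_jg_j^\top=B_l.\tag{2}$$

The activations of layer $l$ become $QH_l$. By (1), the next pre-activations are
$$W_{l+1}Q^2H_l=G_{l+1}H_l^\top Q^2H_l=G_{l+1}K_l=Z_{l+1}.$$
Thus all higher forward and backward signals are unchanged, and $G_l$ becomes $QG_l$. The signal sent down from layer $l$ is
$$W_l^\top Q^2G_l=H_{l-1}G_l^\top Q^2G_l=H_{l-1}B_l=W_l^\top G_l.$$
So the lower backward signals are unchanged too, and (1) holds in every layer. Every $t\ge0$ satisfying (2) therefore gives a KKT point with the same outputs and multipliers, hence the same margin.

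**Counting conditions.** By (1), neuron $j$ has pre-activations $K_{l-1}g_j$ and receives the backward signal $B_{l+1}h_j$. Both are multiplied by the same gates, to give $h_j$ and $g_j$ respectively. Consequently
$$\operatorname{diag}(B_{l+1}h_jh_j^\top)=\operatorname{diag}(K_{l-1}g_jg_j^\top).\tag{3}$$
These $n$ linear relations on pairs of symmetric matrices are independent, because $K_{l-1}$ has positive diagonal. The pairs $(h_jh_j^\top,g_jg_j^\top)$ therefore span at most $n(n+1)-n=n^2$ dimensions.

The conic Carathéodory theorem gives a solution $t\ge0$ of (2) with at most $n^2$ nonzero entries. The segment from $(1,\dots,1)$ to $t$ gives the required path. We treat the layers one after another.

**The outer layers.** For $l=1$ there are no lower signals, so the first equation in (2) suffices. It has $n(n+1)/2$ entries.

For $l=L-1$, the first equation can be replaced by preservation of the $n$ outputs. If $L=2$, these are the only conditions. Otherwise let $p$ be the number of positive multipliers. The second equation then has at most $p(p+1)/2$ nontrivial entries. By (3), it already preserves the outputs on those $p$ samples. The total is $p(p+1)/2+n-p\le n(n+1)/2$.

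**Relaxed points.** Equation (1) holds for the averaged signals, so the first equation in (2) still preserves the forward pass. Keep all gate choices and their weights. The averaged backward signals above layer $l$ are unchanged, and $G_l$ becomes $QG_l$. Each entry of an averaged signal below layer $l$ is linear in $t$. Preserving these entries costs $n$ conditions per nonzero lower neuron. Treating the layers in increasing order gives the bounds $M_l$. ∎

### B.3 Proof of Theorem 4.3

Parts 1 and 2 follow from Theorem 4.2 and Lemmas A.1 and A.2.

A neuron can be moved to an empty position by the splittings $(\cos s,\sin s)$, $0\le s\le\pi/2$. Together with Theorem 4.2, this proves surjectivity in part 3.

For injectivity, let $m\ge2n^2$. Call $(\lambda,(K_l,B_l)_{1\le l<L})$ the *kernel data* of a certified KKT point. By Appendix B.2, all kernel data occur at width $m$.

Fix kernel data. In each hidden layer choose any $m$ pairs $(h_j,g_j)$ with
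$$h_j=\sigma(K_{l-1}g_j),\qquad g_j\in\partial\sigma(K_{l-1}g_j)\odot B_{l+1}h_j,$$
$$\sum_jh_jh_j^\top=K_l,\qquad\sum_jg_jg_j^\top=B_l.$$
Defining the weights by (1) gives $Z_l=G_lK_{l-1}$ and $W_{l+1}^\top G_{l+1}=H_lB_{l+1}$. So these choices, made independently in each layer, are exactly the certified KKT points with the given kernel data.

Any two choices in a layer are joined by a path. Reduce each to at most $n^2$ nonzero pairs, move them to disjoint positions, and scale them by $\sqrt{1-s}$ and $\sqrt s$. Kernel data thus determine a single component of $\mathcal K_m$.

Assign to $\theta\in\mathcal K_{m'}$ the component determined by its kernel data. This does not depend on the certificate. Indeed, imposing (2) for two certificates costs at most $2n^2$ conditions per layer, so some point of $\mathcal K_m$ carries both sets of kernel data.

At each width the certified KKT points form a compact set, by Lemma A.2 and the identity $\|\theta\|^2=L\sum_i\lambda_i$. Also, $\mathcal K_m$ is semialgebraic and so has finitely many components. The level sets of our assignment are therefore finitely many disjoint compact sets. Hence the assignment is constant on components of $\mathcal K_{m'}$. It is a left inverse to zero padding, which proves injectivity. ∎

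### B.4 Proof of Theorem 4.4

Put $\mathcal N(\theta)=\prod_l\|W_l\|$. Rescaling the layers without changing $\Phi$ reduces $\|\theta\|^2$ to its minimum $L\mathcal N^{2/L}$. It suffices to compare values of $\mathcal N$.

Until Step 7 we allow constraints $y\Phi(x)\ge\tau_x$ with arbitrary thresholds $\tau_x\ge0$. Given $k$, we choose positive constants $\rho,\delta,\tau,\nu$ in this order, each sufficiently small. Write $\phi_w(x)=\sigma(w\cdot x)$.

**Step 1: A bound valid at every depth.** A *difference functional* has the form $E(f)=af(x)-bf(x')$ with $a,b\ge0$. Since $\sigma$ is homogeneous and 1-Lipschitz, $|E(\sigma\circ f)|\le|E(f)|$.

Let $h_j$ now denote the functions computed by the neurons of hidden layer $l$. Let $P=|W_L|\cdots|W_{l+1}|$, with entrywise absolute values. Induction over the layers gives
$$|E(\Phi)|\le\sum_jP_j|E(h_j)|,\qquad \|P\|\le\prod_{i>l}\|W_i\|.\tag{4}$$

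**Step 2: A seminorm with $k^2+1$ extremal directions.** For $a\in\mathbb Z/k$ let
$$u_a=(\cos(2\pi a/k),\sin(2\pi a/k)),\qquad \bar e_a=(u_{a+1}-u_a)/2.$$
Write $\bar e_A=\sum_{a\in A}\bar e_a$. The polygon with vertices $u_a$ is centrally symmetric, so summing the increases of a linear function around it gives
$$\max_A w\cdot\bar e_A=\sum_a\sigma(w\cdot\bar e_a)=\max_aw\cdot u_a.\tag{5}$$
Hence every $\bar e_A$ lies in the polygon, and $\|\bar e_A\|=1$ only when $\bar e_A$ is a vertex $u_c$. No $u_c\cdot\bar e_a$ vanishes. In that case, therefore, $A=\{a:u_c\cdot\bar e_a>0\}$ and $|A|=k/2$.

Work in $\mathbb R^2\times\mathbb R^2\times\mathbb R^2\subseteq\mathbb R^d$. Set $R=\sqrt{400-2\rho^2}$ and
$$x_0=(4,3;0;0),\qquad x_1=(4,28;0;0),\qquad x_2=(0,-10;0;0),$$
$$e_a=(0,-\rho^2;\rho\bar e_a;0),\qquad e'_a=(0,-\rho^2;0;\rho\bar e_a).$$
The *atoms* are the following vectors of norm $20$:
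$$\xi_{ab}=(R,0;\rho u_a;\rho u_b),\qquad \xi_0=x_1-4x_0=(-12,16;0;0).$$
Define $\alpha,\beta$ by
$$(5+\alpha)x_0-x_1-\beta x_2=\zeta:=(R,k\rho^2;0;0).$$
Then $\alpha=(R-16)/4<1$, and $\alpha,\beta\to1$ as $\rho\to0$.

Let $\mathcal E$ consist of the difference functionals
$$E_1(f)=5f(x_0)-f(x_1),\qquad E_2(f)=\alpha f(x_0)-\beta f(x_2),$$
and the $2k$ evaluations at $e_a,e'_a$. Put
$$|f|_*=\sum_{E\in\mathcal E}|E(f)|,\qquad \Lambda(f)=\sum_{E\in\mathcal E}E(f).$$

*Claim.* For small $\rho$,
$$|\phi_w|_*\le20\|w\|,\quad\text{with equality only if $w$ is a nonnegative multiple of an atom.}\tag{6}$$

To prove this, use $\sigma(s)-\sigma(s')\le\sigma(s-s')$. The sum $|E_1(\phi_w)|+|E_2(\phi_w)|$ is at most
$$\begin{cases}
\sigma(w\cdot\zeta),&E_1\ge0,\ E_2\ge0,\\
\sigma\big(w\cdot((5-\alpha)x_0-\tfrac14x_1)\big)+\beta\sigma(w\cdot x_2),&E_1\ge0,\ E_2<0,\\
\sigma(w\cdot\xi_0)+\beta\sigma(w\cdot x_2),&E_1<0.
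\end{cases}$$
The last line uses $\alpha<1$. Thus $|\phi_w|_*$ is at most the largest inner product of $w$ with a vector
$$z+\sum_{a\in A}e_a+\sum_{b\in B}e'_b.$$
Here $z$ is $\zeta$, or $\xi_0$, or one of finitely many vectors in the first plane whose limits as $\rho\to0$ are $0$, $(0,-10)$, $(15,\pm5)$ and $(-12,6)$. These last choices give norm below $20$.

Put $s=|A|+|B|$. For $z=\xi_0$ and $s\ge1$, the squared norm is at most
$$400-32s\rho^2+s^2\rho^4+2\rho^2<400.$$
For $z=\zeta$, it equals
$$400-\rho^2\big(2-\|\bar e_A\|^2-\|\bar e_B\|^2\big)+\rho^4(k-s)^2.$$
For small $\rho$ this is below $400$ unless both $\bar e_A$ and $\bar e_B$ are vertices. In that case $s=k$ and the vector is an atom $\xi_{ab}$. This proves (6). Fix $\rho$.

On $(x_0,x_1,x_2)$, the function $\phi_{\xi_{ab}}$ takes the values $(4R,4R,0)$, and $\phi_{\xi_0}$ takes the values $(0,400,0)$. Also, $\phi_{\xi_0}$ vanishes at every $e_a,e'_a$. With (5), this gives
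$$\Lambda(\phi_{\xi_{ab}})=R^2+2\rho^2=400,\qquad\Lambda(\phi_{\xi_0})=-400.\tag{7}$$

**Step 3: The dataset.** Put
$$t_0=Rk/100,\qquad N=k+t_0,\qquad D=400N,$$
$$f^*=\frac1k\sum_{a,b}\phi_{\xi_{ab}}-t_0\phi_{\xi_0}.$$
Then $f^*(x_0)=4Rk$, $f^*(x_1)=f^*(x_2)=0$ and $f^*(e_a)=f^*(e'_a)=\rho^2$. In particular, $E(f^*)>0$ for every $E\in\mathcal E$, and $\Lambda(f^*)=D$.

Let $r_c(s)$ be the vector whose middle block is a multiple of $u_c$, whose last block is zero, and which satisfies
$$\xi_{ab}\cdot r_c(s)=\frac{u_a\cdot u_c-\cos(\pi/k)}{1-\cos(\pi/k)},\qquad \xi_0\cdot r_c(s)=s.$$
The first condition fixes the first coordinate and the middle block. The second fixes the second coordinate. Define $r'_c(s)$ by exchanging the last two blocks. Then
$$\phi_{\xi_{ab}}(r_c(s))=\mathbf 1_{a=c},\qquad \phi_{\xi_{ab}}(r'_c(s))=\mathbf 1_{b=c}.$$
Set $p_c=r_c((1+\delta)/t_0)$ and $o_c=r'_c(1/t_0)$, so that $f^*(p_c)=-\delta$ and $f^*(o_c)=0$.

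The $6k+3$ samples are:

| Samples | Label | Threshold |
|---|---|---|
| $x_0,\ e_c,\ e'_c,\ r_c(0),\ r'_c(0)$ | $+1$ | the value of $f^*$ |
| $p_c$ | $+1$ | $\tau$ |
| $x_1,\ x_2,\ o_c$ | $-1$ | $0$ |

If $n>6k+3$, repeat $x_0$.

**Step 4: A wide network.** Define
$$\psi_c=\frac1k\sum_{a,b}\Big(\mathbf 1_{a=c}-\frac1k\Big)\phi_{\xi_{ab}},\qquad f_c=f^*+\frac{2\delta k}{k-1}\psi_c.$$
We have $\sum_c\psi_c=0$ and $f_c(p_c)=\delta$. Each $f_c$ vanishes on every negative sample. For $\tau<\delta/k$, the function
$$\Phi_{\rm wide}=\Big(1-\frac{k\tau}\delta\Big)\sigma(f^*)+\frac\tau\delta\sum_c\sigma(f_c)$$
is at least $f^*$, is at least $\tau$ at each $p_c$, and vanishes on the negative samples. It is therefore feasible.

Realize it with first-layer rows $\xi_{ab}/\sqrt k$ and $\sqrt{t_0}\,\xi_0$, so that $\|W_1\|^2=400N$. In these features, the coefficient vectors of $f^*$ and $\psi_c$ are orthogonal, with squared norms $N$ and $1-1/k$. Put the square root of each mixture weight on each side of its second-layer neuron. Let any further layers be the scalar $1$. Then $\|W_l\|=1$ for $l\ge3$, and
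$$\|W_2\|^2=N+\frac{4\delta\tau k^2}{k-1}.$$
Consequently
$$20\,\mathcal N\le D+C_1\tau,\qquad C_1=800\,\delta\Big(k+1+\frac1{k-1}\Big).\tag{8}$$

Put
$$C_2=800\,\delta(1-\delta)\Big(k+1+\frac1{k-2}\Big).$$
For small $\delta$ we have $C_2>C_1$. Let $C=(C_1+C_2)/2$. Steps 5 and 6 prove the following statement.

> $(*)$ For small $\tau$, no network with $k^2$ first-layer neurons and $20\mathcal N\le D+C\tau$ satisfies all constraints to within $\tau^2$.

Narrower first layers are covered by zero padding. Suppose that $(*)$ fails along a sequence $\tau\to0$, with networks $\Phi_\tau$ and first layers $W^\tau$. Rescale so that $\|W^\tau\|^2=400N$.

**Step 5: The limiting first layer.** Call a matrix with $k^2$ rows *extremal* if:

- row $j$ is $\sqrt{s_j}$ times an atom, with mass $s_j\ge0$;
- the total masses $t_{ab}$ on the atoms $\xi_{ab}$ form a doubly stochastic matrix;
- the total mass on $\xi_0$ is $t_0$.

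Extremal matrices form a compact set that does not depend on $\delta$.

Pass to a subsequence along which $W^\tau\to W$ and the first-layer vectors in (4) converge to $P$. Then $\|P\|\le\sqrt N$. Let $w_j$ be the rows of $W$. The constraints and (4) give
$$E(f^*)\le\sum_jP_j|E(\phi_{w_j})|\qquad(E\in\mathcal E).\tag{9}$$
Summing and applying (6), we obtain
$$D\le\sum_jP_j|\phi_{w_j}|_*\le20\sum_jP_j\|w_j\|\le D.$$
Equality holds throughout, including in each instance of (9). Hence each $w_j$ is $\sqrt{s_j}$ times an atom, $P_j=\sqrt{s_j}$, and $\sum_js_j=N$.

Equality for $E_2$ gives $\sum_{a,b}t_{ab}=k$. Applying (4) to the evaluations at $r_c(0)$ and $r'_c(0)$ shows that every row and column sum of $(t_{ab})$ is at least $1$. Thus $W$ is extremal.

At least one of its $k^2$ rows is spent on $\xi_0$. So some entry of $(t_{ab})$ is zero, say in row $c_0$. By Cauchy–Schwarz,
$$1-\sum_bt_{cb}^2\le\omega_c:=\begin{cases}1-\frac1{k-1},&c=c_0,\\[2pt]1-\frac1k,&c\ne c_0.\end{cases}\tag{10}$$

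**Step 6: A stronger seminorm for the second layer.** Put
$$\mu_c=800\,\delta(1-\delta)/\omega_c,\qquad\mu=\max_c\mu_c,$$
so that $\sum_c\mu_c=C_2$. Define $|f|_\mu$ from $|f|_*$ by replacing each term $|f(e'_b)|$ with $|f(e'_b)-\mu f(o_b)|$ and adding $\sum_c\mu_c|f(p_c)|$. It is again a sum of absolute values of difference functionals.

For a first layer $V$ with rows $V_j$, write $f_{V,v}=\sum_jv_j\phi_{V_j}$. We claim that for small $\tau$,
$$|\sigma\circ f_{W^\tau,v}|_\mu\le D\qquad\text{whenever }\|v\|=\sqrt N.\tag{11}$$

For any $V$ with $\|V\|^2=400N$ and any such $v$, inequality (6) gives
$$|\sigma\circ f_{V,v}|_*\le|f_{V,v}|_*\le20\sum_j|v_j|\,\|V_j\|\le D.\tag{12}$$
Let $\kappa_0=\frac12\min_{E\in\mathcal E}E(f^*)$. Call $(V,v)$ *near* if $E(\sigma\circ f_{V,v})>\kappa_0$ for every $E\in\mathcal E$.

For extremal $V$, let $v^*$ have entries $\sqrt{s_j}$ on the rows of type $\xi_{ab}$ and $-\sqrt{s_j}$ on the rows of type $\xi_0$. Double stochasticity gives $f_{V,v^*}=f^*$ on all samples.

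Equality throughout (12) forces $|v_j|=\sqrt{s_j}$ and forces the numbers $v_jE_1(\phi_{V_j})$ to have a common sign. Since $E_1(\phi_{\xi_{ab}})>0>E_1(\phi_{\xi_0})$, this means $v=\pm v^*$. The choice $-v^*$ gives $|\sigma\circ f_{V,v}|_*=0$, while $(V,v^*)$ is near.

By compactness there is $\kappa>0$, independent of $\delta$, such that $|\sigma\circ f_{V,v}|_*\le D-2\kappa$ whenever $V$ is extremal and $(V,v)$ is not near. For small $\tau$, the bound $D-\kappa$ then holds for all pairs $(W^\tau,v)$ that are not near.

We have $|f_{V,v}(x)|\le20N\|x\|$ and $\mu=O(\delta)$. We may therefore choose $\delta$, independently of the sequence, so that
$$\mu\sum_c\big(|f_{V,v}(o_c)|+|f_{V,v}(p_c)|\big)<\min(\kappa,\kappa_0).\tag{13}$$
This proves (11) for pairs that are not near.

Now let $(W^\tau,v)$ be near. Write $f=f_{W^\tau,v}$ and $A=\{c:f(p_c)>0\}$. By (13), all absolute values in $|\sigma\circ f|_\mu$ can be dropped. Since $f$ is positive at $x_0,e_a,e'_a$, we have $\Lambda(\sigma\circ f)\le\Lambda(f)$. Also $0\le\sum_{c\in A}\mu_ct_{cb}\le\mu$ for every $b$. Hence
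$$|\sigma\circ f|_\mu\le\Lambda(f)+\sum_{c\in A}\mu_c\Big(f(p_c)-\sum_bt_{cb}f(o_b)\Big).\tag{14}$$

If $A=\varnothing$, then (12) gives (11). Otherwise the right side of (14), for fixed $A$, is linear in $v$. By (7), its coefficient vector converges as $\tau\to0$ to
$$400v^*+\sum_{c\in A}\mu_cq_c.$$
Here $v^*$ belongs to $W$. The vector $q_c$ has entry $\sqrt{s_j}(\mathbf 1_{a=c}-t_{cb})$ on a row of type $\xi_{ab}$, and entry $\sqrt{s_j}\,\delta/t_0$ on a row of type $\xi_0$. Double stochasticity gives
$$v^*\cdot q_c=-\delta,\qquad q_c\cdot q_{c'}=\mathbf 1_{c=c'}-\sum_bt_{cb}t_{c'b}+\frac{\delta^2}{t_0}.$$
Drop the nonpositive cross terms and use (10):
$$\begin{aligned}
\Big\|400v^*+\sum_{c\in A}\mu_cq_c\Big\|^2-400^2N
&\le\sum_{c\in A}\mu_c\Big(-800\delta+\mu_c\omega_c+\frac{C_2\delta^2}{t_0}\Big)\\
&=\delta^2\Big(\frac{C_2}{t_0}-800\Big)\sum_{c\in A}\mu_c .
\end{aligned}$$
This is negative for small $\delta$. There are finitely many sets $A$, so for small $\tau$ all these coefficient vectors have norm below $400\sqrt N$. This proves (11).

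By homogeneity, a second-layer neuron of $\Phi_\tau$ with incoming weights $v$ has seminorm at most $400\sqrt N\|v\|=20\|W^\tau\|\|v\|$. Apply (4) at layer two, followed by Cauchy–Schwarz, to get $|\Phi_\tau|_\mu\le20\mathcal N$. On the other hand, the constraints give
$$|\Phi_\tau|_\mu\ge\Lambda(\Phi_\tau)-\mu\sum_b\Phi_\tau(o_b)+\sum_c\mu_c\Phi_\tau(p_c)\ge D+C_2\tau-O(\tau^2).$$
This contradicts $20\mathcal N\le D+C\tau$ and proves $(*)$. Fix such a $\tau$.

**Step 7: An open set of ordinary datasets.** Replace the zero thresholds by $\nu$, and move each sample by less than $\nu$.

A network is $\mathcal N$-Lipschitz in its input. If it is feasible for the new data and $20\mathcal N\le D+C\tau$, it satisfies the old constraints to within $\tau^2$, provided $\nu$ is small. By $(*)$, every feasible network with at most $k^2$ first-layer neurons has $20\mathcal N>D+C\tau$.

In the unperturbed dataset, no two oppositely labelled samples lie on the same ray from the origin. Let $\Pi_z$ be the projection onto $z^\perp$. For a large constant $M$, the sum over the samples
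$$\Psi(x)=\sum_{(z,y)}y\,\sigma\big(z\cdot x-M\|\Pi_zx\|_1\big)$$
classifies every sample strictly correctly. It is a network of depth three, and hence of any depth $L\ge3$.

For a constant $M'$ independent of $\nu$, the function $\Phi_{\rm wide}+M'\nu\Psi$ is feasible for the new data. Running two networks in parallel, each with equal layer norms, adds their values of $\mathcal N^{2/L}$. By (8), this feasible network has $20\mathcal N<D+C\tau$ when $\nu$ is small.

Finally, divide each sample by its positive threshold. Homogeneity turns the constraints into those of (P), and the allowed perturbations form an open set of datasets. ∎

## C Proofs from Section 5

**Proof of Theorem 5.1.** By the quoted results of [9], $\tilde\gamma$ and $\bar\gamma$ have a common limit. It is the margin of a KKT point in Clarke's sense, so it belongs to $\Gamma^{\rm rel}$. This proves part 1.

By Theorem 4.3, $\Gamma^{\rm rel}$ is finite and its largest element is $\gamma^*$. Let $\gamma'$ be the next largest element, or $0$ if there is none. If $\tilde\gamma(\theta(t_0))>\gamma'$, then $\mathcal L(\theta(t_0))<1$ and the limit exceeds $\gamma'$. It must equal $\gamma^*$, which proves part 2.

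At width at least $n^2$, take $\theta^*$ of margin $\gamma^*$. Since $\tilde\gamma(s\theta^*)\to\gamma^*$ as $s\to\infty$, the open set $\{\tilde\gamma>\gamma'\}$ is nonempty. Splitting preserves the margin, so the last assertion follows from Theorem 4.4. ∎
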